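# Learning the Best Adaptive Controller under Arbitrary Time-Varying Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies episodic linear-quadratic control with Gaussian noise when an adversary picks a new, unknown, time-varying system for every episode. Worst-case dynamic regret is then linear in the number of episodes $K$. We show that a learner can still match the best causal controller in hindsight, including nonlinear and history-dependent ones, up to $\widetilde O(\sqrt K)$. For fixed dimensions and episode length $H$, this needs no variation budget and no stability assumption, and it takes time polynomial in $K$. It follows that the learner's dynamic regret is optimal up to $\widetilde O(\sqrt K)$ for every collection of systems presented in random order. For long episodes of stable systems with within-episode variation $\mathcal B$, we show that $\exp\Theta\big((H\mathcal B^2)^{1/3}+\ln(H/\varepsilon)\big)$ episodes are necessary and sufficient for average regret $\varepsilon$, under a mild side condition.

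## 1 Introduction

Regret guarantees for unknown linear time-varying (LTV) systems usually require the total variation of the dynamics to be small. This fails when each episode brings a different plant. Han et al. [1] formulate this situation: the dynamics vary by a bounded amount inside an episode and freely between episodes. They regard information from one episode as useless in the next, and their restarting and sliding-window bounds are linear in $K$. Their $\widetilde O(T^{2/3})$ bound, with $T=HK$, needs a variation budget over all episodes.

For a time-invariant system, the optimal regret is of order $\sqrt T$ [2, 3, 4]. With total variation $\mathcal V$ and given stabilizing controllers, Luo, Gupta and Kolar [5] obtain the optimal rate $\mathcal V^{2/5}T^{3/5}$. Iten et al. [6] analyze restarts and windows for nonlinear dynamics, again under a total budget. Without a budget, Minasyan et al. [7] compete with static linear feedback in a nonstochastic model, at a rate that approaches $T$ as the dimension grows.

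Every forgetting rule, change detector and probing scheme that starts afresh in each episode is a causal controller. Which one is best depends on the systems encountered. This suggests the following question.

*Can a learner perform as well as the best of all causal controllers, with no relation assumed between episodes, and how many episodes does this take?*

We answer both parts. The regret is $\widetilde\Theta(\sqrt K)$, as it is for a single fixed system. The logarithm of the required number of episodes is governed by $(H\mathcal B^2)^{1/3}$. In particular, when the systems are drawn from an arbitrary unknown prior, the learner matches Feldbaum's optimal dual controller [8] for that prior at a nearly parametric rate.

Our benchmark is the control analogue of Robbins' compound decision problem [9]. The closest guarantees in sequential decision making assume i.i.d. tasks. They either estimate the prior in total variation [10], or observe the task parameters and obtain nonparametric rates for smooth priors [11]. General latent MDPs can require exponentially many episodes [12].

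Our main tool is that the expected truncated cost of *any* causal controller is a Gaussian smoothing of a bounded function of the parameter path. This lets us use under feedback the low complexity of Gaussian mixtures, which is well known in statistics [13, 14].

**Table 1.** Guarantees for unknown LTV systems. The models differ in their noise and cost assumptions.

| Ref. | Total variation budget | Comparator | Regret |
|---|---|---|---|
| [1] | none | clairvoyant | $\widetilde O(K)$ |
| [1] | $\mathcal V$ | clairvoyant | $\widetilde O(\mathcal V^{1/3}T^{2/3})$ |
| [5] | $\mathcal V$ | clairvoyant | $\widetilde O(\mathcal V^{2/5}T^{3/5})$ |
| [7] | none | static linear feedback | $T^{1-\Theta(1/(nm))}$ |
| This paper | none | all causal controllers | $\widetilde\Theta(\sqrt K)$ |

**Paper Structure.** Section 2 gives the model, Section 3 the algorithm, Section 4 the results and Section 5 the main analysis. The appendices contain the remaining proofs.

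## 2 Problem Setting

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|f|_G^2=f^\top Gf$. Constants $c,C>0$ depend only on $n,m,Q,R,\upsilon_A,\upsilon_B,\Upsilon$, defined below. A constant $C_H$ may also depend on $H$. Upper bounds assume $K\ge3$.

### 2.1 Problem Formulation

In episode $k$, the initial state is drawn from a known law $\rho$ on the unit ball of $\mathbb R^n$. With inputs $u_h\in\mathbb R^m$,
$$x_{h+1}=A_{k,h}x_h+B_{k,h}u_h+w_h,\qquad h=1,\dots,H,$$
where the noises are independent $\mathcal N(0,I_n)$ vectors. The episode cost is
$$\mathsf c=\sum_{h=1}^H\big(x_h^\top Qx_h+u_h^\top Ru_h\big),$$
with known $Q,R\succ0$.

Put $z_h=(x_h,u_h)$, $\Theta_{k,h}=[A_{k,h},B_{k,h}]$ and $p=n(n+m)$. We call $\theta_k=(\Theta_{k,h})_{h\le H}\in\mathbb R^{pH}$ a *path*. The paths are fixed in advance and never revealed. The learner sees only states and its own inputs.

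A *controller* $\pi$ chooses $u_h$ as a measurable function of the current episode's history and an independent random seed. Let $J(\pi,\theta)=\mathbb E^\pi_\theta\,\mathsf c$ and $J^*(\theta)=\inf_\pi J(\pi,\theta)$.

**Definition 2.1 (Regret).** The regret against all controllers and the dynamic regret are
$$\mathcal R(K)=\mathbb E\sum_k\mathsf c_k-\inf_\pi\sum_kJ(\pi,\theta_k),\qquad \mathcal D(K)=\mathbb E\sum_k\mathsf c_k-\sum_kJ^*(\theta_k).$$

Thus $\mathcal D(K)=\mathcal D^*+\mathcal R(K)$, where
$$\mathcal D^*=\inf_\pi\sum_k\big[J(\pi,\theta_k)-J^*(\theta_k)\big].$$
This is the dynamic regret of the best restarting algorithm for these particular paths.

The first assumption holds throughout.

**Assumption 2.2.** $\|A_{k,h}\|\le\upsilon_A$ and $\|B_{k,h}\|\le\upsilon_B$ for known constants.

The next two are modelled on [1]. They are used only to track the dependence on $H$.

**Assumption 2.3.** All controllers satisfy $|u_h|\le\Upsilon(1+|x_h|)$, and $\varrho:=\upsilon_A+\Upsilon\upsilon_B<1$.

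**Assumption 2.4.** $\sum_{h<H}\|\Theta_{k,h+1}-\Theta_{k,h}\|_F\le\mathcal B$ for every $k$, with $\mathcal B$ known.

Paths and controllers are *admissible* if they satisfy the assumptions in force. No assumption relates different episodes.

## 3 Algorithms

### 3.1 Planning

The algorithm estimates the costs of all controllers at once, through the following structure.

**Definition 3.1.** Let $d\ge1$ and $\tau\in(0,1]$. A *$(d,\tau)$-representation with scale $M$* consists of a $[0,1]$-valued function $y$ of the trajectory and maps $f,\psi$ into a Hilbert space. With $\ell(\pi,\theta)=\mathbb E^\pi_\theta y$, we require for all admissible $\pi,\theta$:

1. $|J(\pi,\theta)/M-\ell(\pi,\theta)|\le\tau$;
2. $\ell(\pi,\theta)=\langle f(\pi),\psi(\theta)\rangle$ and $|\psi(\theta)|\le1$;
3. $|f(\pi)-\mathsf Pf(\pi)|\le\tau$, for one orthogonal projection $\mathsf P$ of rank at most $d$.

Section 5 constructs such representations from known quantities.

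**Proposition 3.2.** There is a set $\Pi_0$ of at most $(5/\tau)^d$ admissible controllers such that every admissible $\pi$ has a $\pi'\in\Pi_0$ with $\sup_\theta|\ell(\pi,\theta)-\ell(\pi',\theta)|\le3\tau$.

*Proof.* The functions $\theta\mapsto\langle\mathsf Pf(\pi),\psi(\theta)\rangle$ lie in a sup-norm ball of radius $1+\tau$ and dimension at most $d$. By a volume comparison, a maximal $\tau$-separated subset has at most $(3+2/\tau)^d$ elements. Each of these functions is within $\tau$ of $\ell(\pi,\cdot)$. ∎

### 3.2 Policy Execution

Enumerate $\Pi_0$ by $i$, with features $f_i$, and work in their span. For a distribution $q$ on $\Pi_0$, let $G_q=\lambda I+\sum_iq_if_if_i^\top$. We use exponential weights with a regularized, bias-corrected estimator, as developed for adversarial kernel bandits in [15, 16].

> **Algorithm 1.** Set $\lambda=\tau^2/d$, $\eta=\sqrt{\ln(5/\tau)/(20K)}$ and $\gamma=\min\{1/2,4d\eta\}$. Let $\mu$ maximize $\det G_\mu$. For $k=1,\dots,K$:
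>
> 1. Set $\tilde q_{k,i}\propto\exp(-\eta\sum_{s<k}\hat\ell_{s,i})$, $q_k=(1-\gamma)\tilde q_k+\gamma\mu$ and $G_k=G_{q_k}$.
> 2. Draw $i_k\sim q_k$, run that controller for one episode, and observe $y_k$.
> 3. Set $\hat\ell_{k,i}=y_kf_i^\top G_k^{-1}f_{i_k}-\sqrt\lambda\,|f_i|_{G_k^{-1}}$.

Algorithm 1 gives our statistical bounds. Appendix D gives a polynomial-time algorithm that replaces $\Pi_0$ by a linear program.

## 4 Main Results

**Theorem 4.1 (Arbitrary dynamics).** Under Assumption 2.2 alone, Algorithm 1 satisfies
$$\mathcal R(K)\le C_H\sqrt K\,(\ln K)^{pH+3/2}.$$

**Corollary 4.2 (Instance-optimal dynamic regret).** Fix $H$ and any paths $\theta_1,\dots,\theta_K$ satisfying Assumption 2.2.

- In every order of the paths, Algorithm 1 has $\mathcal D(K)\le\mathcal D^*+\widetilde O(\sqrt K)$.
- In a uniformly random order, every learner has $\mathcal D(K)\ge\mathcal D^*-\widetilde O(\sqrt K)$. This holds even if it knows the collection of paths and is told each path after its episode.

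If the paths are i.i.d. from an unknown prior, then $\mathbb E\inf_\pi\sum_kJ(\pi,\theta_k)\le K\inf_\pi\mathbb EJ(\pi,\theta)$. So Theorem 4.1 also bounds the regret against the Bayes-optimal dual controller.

For long episodes, define
$$N=(H\mathcal B^2)^{1/3}.$$

**Theorem 4.3 (Upper bound for long episodes).** Let Assumptions 2.2–2.4 hold.

(a) If $\mathcal B=0$, Algorithm 1 satisfies $\mathcal R(K)\le CH^{1+p/2}\sqrt K\ln^C(HK)$.

(b) Let $\varepsilon\in(0,1]$ and $L=\ln(eH/\varepsilon)$. If $(1+N)L^5\le H$, then Algorithm 1 satisfies
$$\mathcal R(K)\le\varepsilon K\qquad\text{for all }K\ge e^{C(N+L)}.$$
Without this side condition, the same holds with $NL^{1/3}$ in place of $N$.

**Theorem 4.4 (Lower bound).** Let $Q=I$, $R=I$, $\upsilon_A=1/2$, $\upsilon_B=1/4$, $\Upsilon=1$ and $x_1=0$. Let $H\ge C$, $0\le\mathcal B\le H$ and $K\ge1$. For every learner, even one with unconstrained inputs, some sequence satisfying Assumptions 2.2 and 2.4 gives
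$$\mathcal R(K)\ge c\big(\sqrt H+\mathcal B^{2/5}H^{3/5}\big)\sqrt{K\min\big\{K,\ H^{(n-1)^2/2}e^{cN}\big\}}.$$
The comparator in this bound satisfies Assumption 2.3.

Let $K^*(\varepsilon)$ be the least $K_0$ such that the minimax value of $\mathcal R(K)$ is at most $\varepsilon K$ for all $K\ge K_0$.

**Corollary 4.5 (Number of episodes).** Under Assumptions 2.2–2.4 with the constants of Theorem 4.4, if $H\ge C$, $\varepsilon\le1$ and $(1+N)L^5\le H$, then
$$\ln K^*(\varepsilon)=\Theta\big((H\mathcal B^2)^{1/3}+\ln(H/\varepsilon)\big).$$

For fixed $\varepsilon$, polynomially many episodes therefore suffice exactly when $\mathcal B=O(H^{-1/2}\ln^{3/2}H)$. For $K\le e^{cN}$, the lower bound per episode is the single-trajectory rate of [5]. In that range, the view in [1] that nothing transfers between episodes is correct in the worst case. After $e^{C(N+L)}$ episodes, the learner matches the best adaptive controller to within $\varepsilon$ per episode.

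**Theorem 4.6 (Polynomial time).** Let Assumptions 2.2 and 2.3 hold. Suppose that every path is constant on each of $S$ known segments of the episode, and that $\rho$-probabilities of boxes are computable in polynomial time. For fixed $n,m,S$, an algorithm running in time $\operatorname{poly}(H,K)$ achieves
$$\mathcal R(K)\le\operatorname{poly}(H,\ln K)\sqrt K.$$
If $H$ is fixed, this holds for arbitrary paths ($S=H$) without Assumption 2.3.

**Remark 4.7 (Variation across episodes).** Fix $H$ and run the weights over sequences in $\Pi_0$ with at most $j$ constant stretches. There are at most $(K|\Pi_0|)^j$ of these, so the same proof, with $\eta$ retuned, gives regret $\widetilde O(\sqrt{jK})$ against any such sequence of controllers.

Now suppose $\sum_k|\theta_{k+1}-\theta_k|\le\mathcal V$, with $\mathcal V$ known. Cut the episodes into at most $j$ stretches of internal variation at most $\mathcal V/j$. By smoothness and optimality, the Riccati controller of $\theta'$ loses $O(|\theta-\theta'|^2)$ on $\theta$. Optimizing $j$ gives $\mathcal D(K)=\widetilde O(\sqrt K+\mathcal V^{2/5}K^{3/5})$, which recovers the exponents of [5].

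**Remark 4.8 (The noise matters).** Theorem 4.1 fails for general bounded noise. Take a scalar system with $H=3$, $x_1=1$ and $w_h=\pm1$. Let $B_{k,1}=0$, and let the $A_{k,1}\in[1/4,1/2]$ be distinct, so that $x_2$ reveals $k$. Let $A_{k,2}=1/4$ and $B_{k,2}=\pm1/4$ with independent random signs. The best controller in hindsight knows each sign, and gains a constant per episode over any learner.

## 5 Analysis

### 5.1 Analysis of the Representation

Let $\mathcal L$ be a linear space containing the admissible paths. A trajectory defines an information operator $V$ on $\mathcal L$ by
$$\langle\theta,V\theta\rangle=\sum_h|\Theta_hz_h|^2.$$
The next lemma removes the feedback from the problem. It adapts to controlled trajectories the comparison of linear normal experiments in [17].

**Lemma 5.1 (Gaussian smoothing).** Let $\Lambda\succ0$ be a deterministic operator on $\mathcal L$, and let $y\in[0,1]$ vanish unless $V\preceq\Lambda$. For every controller $\pi$ there is a function $F_\pi:\mathcal L\to[0,1]$ such that
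$$\mathbb E^\pi_\theta y=\mathbb EF_\pi(\Lambda^{1/2}\theta+\xi)\qquad\text{for all }\theta\in\mathcal L,$$
where $\xi$ is standard Gaussian on $\mathcal L$.

*Proof.* Work under the path $0$, for which $x_{h+1}=w_h$. Let $V_h$ be the part of $V$ from steps $1,\dots,h$. Put $\tilde z_h=z_h\mathbf 1\{V_h\preceq\Lambda\}$, which is determined before $x_{h+1}$ is drawn. Define $\tilde V$ and $\Xi$ by
$$\langle\theta,\tilde V\theta\rangle=\sum_h|\Theta_h\tilde z_h|^2,\qquad\langle\theta,\Xi\rangle=\sum_hx_{h+1}^\top\Theta_h\tilde z_h.$$
Since $V_h$ increases with $h$, we have $\tilde V\preceq\Lambda$. With an independent standard Gaussian $\xi'$, set
$$\zeta=\Lambda^{-1/2}\big(\Xi+(\Lambda-\tilde V)^{1/2}\xi'\big).$$
For $a=\Lambda^{1/2}\theta$, integrating out $\xi'$ gives
$$\mathbb E_0^\pi\big[e^{\langle a,\zeta\rangle-|a|^2/2}\,\big|\,\text{trajectory}\big]=e^{\langle\theta,\Xi\rangle-\langle\theta,\tilde V\theta\rangle/2}.\tag{1}$$
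Integrating $x_{H+1},\dots,x_2$ in turn shows that the right side has mean one. This holds for all $a$, so $\zeta$ is standard Gaussian.

On $\{y>0\}$ we have $\tilde z_h=z_h$ for all $h$. There, the right side of (1) is the likelihood ratio of $\theta$ against $0$. With $F_\pi(\zeta)=\mathbb E^\pi_0[y\mid\zeta]$, we obtain
$$\mathbb E^\pi_\theta y=\mathbb E\big[F_\pi(\zeta)e^{\langle a,\zeta\rangle-|a|^2/2}\big]=\mathbb EF_\pi(a+\xi).\qquad∎$$

**Lemma 5.2 (Dimension bound).** In the setting of Lemma 5.1, fix an orthonormal basis of $\mathcal L$, weights $\omega_j\ge2$ and a finite set $\mathcal G\subset\mathcal L$. Suppose that for every admissible $\theta$, some $g=g(\theta)\in\mathcal G$ satisfies
$$\sum_j\omega_j^2(a_j-g_j)^2\le r^2,\qquad a=\Lambda^{1/2}\theta.$$
Then conditions 2 and 3 of Definition 3.1 hold with
$$d=|\mathcal G|\cdot\#\{\alpha:\omega^\alpha\le\Omega\},\qquad\Omega=|\mathcal G|^{1/2}e^{r^2/2}/\tau,$$
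where $\alpha$ ranges over multi-indices.

*Proof.* Let $c_{g,\alpha}$ be the coefficients of $F_\pi(g+\cdot)$ in the orthonormal Hermite basis. Bessel's inequality gives $\sum_\alpha c_{g,\alpha}^2\le1$. The Hermite generating function gives
$$\ell(\pi,\theta)=\sum_\alpha c_{g,\alpha}\frac{(a-g)^\alpha}{\sqrt{\alpha!}}.$$
Define
$$f_{g,\alpha}(\pi)=e^{r^2/2}\omega^{-\alpha}c_{g,\alpha},\qquad\psi_{g,\alpha}(\theta)=e^{-r^2/2}\,\mathbf 1\{g=g(\theta)\}\,\frac{\omega^\alpha(a-g)^\alpha}{\sqrt{\alpha!}}.$$
Then $\ell=\langle f,\psi\rangle$ and $|\psi|^2=\exp(\sum_j\omega_j^2(a_j-g_j)^2-r^2)\le1$. Let $\mathsf P$ keep the coordinates with $\omega^\alpha\le\Omega$. Then $|f-\mathsf Pf|^2\le|\mathcal G|e^{r^2}\Omega^{-2}=\tau^2$. ∎

We always take $y=\mathsf c\mathbf 1_E/M$, for an event $E$ on which $V\preceq\Lambda$ and $\mathsf c\le M$. By Cauchy–Schwarz, condition 1 of Definition 3.1 holds if, for all admissible $\pi,\theta$,
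$$\mathbb E\,\mathsf c^2\le M^2,\qquad\mathbb P(E^c)\le\tau^2.\tag{2}$$

**Lemma 5.3 (Energy bound).** Under Assumptions 2.2 and 2.3, for every set $I$ of steps and every $t\ge0$,
$$\mathbb P\Big(\sum_{h\in I}|z_h|^2>C(|I|+t)\Big)\le e^{-t}.$$
In particular, $\mathbb E\,\mathsf c^2\le CH^2$.

### 5.2 Analysis of the Regret

**Lemma 5.4.** Given a $(d,\tau)$-representation with scale $M$, Algorithm 1 satisfies
$$\mathcal R(K)\le9M\big(d\sqrt{K\ln(5/\tau)}+\tau K\big).$$

Lemmas 5.3 and 5.4 are proved in Appendix A. The term $\tau K$ carries no factor of $d$. This is essential for Theorem 4.3(b), where $d$ is a large power of $1/\tau$.

**Proof of Theorem 4.1.** From state $x$ at any step, zero input has expected remaining cost at most $C_H(1+|x|)^2$. Choose $\Upsilon_H^2=C_H/\lambda_{\min}(R)$.

Modify any controller so that it switches permanently to zero input when it first proposes $|u_h|>\Upsilon_H(1+|x_h|)$. The proposed input alone would cost more than the expected remainder under zero input. So the modification does not increase $J(\pi,\theta)$ for any admissible $\theta$, and we may restrict to controllers obeying this input bound.

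For these controllers, $\sum_h|z_h|^2\le C_H(1+\sum_h|w_h|^2)$. Hence the conclusion of Lemma 5.3 holds with constants $C_H$. Take
$$\tau=1/K,\qquad Z^2=C_H\ln K,\qquad E=\Big\{\sum_h|z_h|^2\le Z^2\Big\},\qquad\Lambda=Z^2I,\qquad M=CZ^2.$$
Then (2) holds, and $V\preceq\Lambda$ on $E$. Apply Lemma 5.2 with $\mathcal L=\mathbb R^{pH}$, $\mathcal G=\{0\}$, $\omega_j=2$ and $r^2=C_H\ln K$. It gives
$$d\le(1+\log_2\Omega)^{pH}\le C_H(\ln K)^{pH}.$$
Lemma 5.4 completes the proof. ∎

**Proof of Corollary 4.2.** The upper bound is Theorem 4.1. For the lower bound, use the same representation. Condition on the past when $j$ episodes remain. The learner's behavior in the next episode is a controller, and the next path is uniform over the remaining $j$ paths.

Let $\bar\ell_j(\pi)$ be the average of $\ell(\pi,\cdot)$ over those paths. By the input reduction above and Proposition 3.2, the conditional expected cost is at least $M(\min_{\Pi_0}\bar\ell_j-4\tau)$.

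The remaining paths form a uniform $j$-subset. Hoeffding's moment generating function bound for sampling without replacement [18] gives
$$\mathbb E\min_{\Pi_0}\bar\ell_j\ge\min_{\Pi_0}\bar\ell_K-\sqrt{\ln|\Pi_0|/(2j)}.$$
Summing over $j$ yields $\mathcal R(K)\ge-M\big(5\tau K+\sqrt{2K\ln|\Pi_0|}\big)=-\widetilde O(\sqrt K)$. ∎

**Proof of Theorem 4.3(a).** Let $\mathcal L$ be the $p$-dimensional space of constant paths. Take $\tau=1/K$, $E=\{\sum_h|z_h|^2\le CH\ln K\}$ and $M=CH\ln K$. Lemma 5.3 gives (2).

Since $|\theta|^2=H\|\Theta\|_F^2$, we may take $\Lambda=(C\ln K)I$. Then $|a|\le C\sqrt{H\ln K}$, and this ball has a unit net $\mathcal G$ of size at most $C(H\ln K)^{p/2}$. Lemma 5.2 with $\omega_j=r=2$ gives $d\le C|\mathcal G|\ln^p(HK)$. Now apply Lemma 5.4. ∎

## 6 Conclusion and Future Work

With Gaussian noise, the best causal controller can be learned at the square-root rate even when the episodes are unrelated. The number of episodes required is determined by the variation inside an episode.

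Theorem 4.4 shows that exponential dependence on $n^2$ and on $(H\mathcal B^2)^{1/3}$ is unavoidable, so the algorithms are mainly of theoretical interest. The exact power of $H$ when $\mathcal B=0$ remains open. We also do not know whether Theorem 4.3(b) can be achieved in time polynomial in the number of episodes.

## A Proofs of Lemmas 5.3 and 5.4 in Section 5

**Proof of Lemma 5.3.** We have $|x_{h+1}|\le\varrho|x_h|+1+|w_h|$. Hence
$$|z_h|^2\le C\Big(1+\sum_{s<h}\varrho^{h-1-s}|w_s|^2\Big).$$
Summing over $I$ gives $\sum_{h\in I}|z_h|^2\le C(|I|+\sum_s\beta_s|w_s|^2)$, with deterministic $\beta_s\in[0,1]$ and $\sum_s\beta_s\le|I|$. Finally,
$$\mathbb E\exp\Big(\tfrac14\sum_s\beta_s|w_s|^2\Big)=\prod_s(1-\beta_s/2)^{-n/2}\le e^{n|I|/2},$$
and Markov's inequality applies. ∎

**Proof of Lemma 5.4.** We may assume $\gamma=4d\eta$, since otherwise the bound is trivial.

Let $\Sigma_q=G_q-\lambda I$. By condition 3, the eigenvalues of $\Sigma_q$ beyond the largest $d$ sum to at most $\tau^2$. Therefore
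$$\sum_iq_i|f_i|^2_{G_q^{-1}}=\operatorname{tr}(\Sigma_qG_q^{-1})\le d+\tau^2/\lambda=2d.\tag{3}$$
First-order optimality of $\mu$ and (3) give $|f_i|^2_{G_\mu^{-1}}\le2d$ for every $i$. Since $G_k\succeq\gamma G_\mu$, it follows that $|\hat\ell_{k,i}|\le4d/\gamma=1/\eta$. The standard exponential-weights inequality then gives, for every $i$,
$$\sum_k\big(\langle\tilde q_k,\hat\ell_k\rangle-\hat\ell_{k,i}\big)\le\frac{\ln|\Pi_0|}\eta+\eta\sum_{k,j}\tilde q_{k,j}\hat\ell_{k,j}^2.\tag{4}$$

Write $\ell_{k,i}=\langle f_i,\psi(\theta_k)\rangle$ and $\beta_{k,i}=\sqrt\lambda|f_i|_{G_k^{-1}}$. Conditionally on the past,
$$\mathbb E_k\hat\ell_{k,i}=\ell_{k,i}-\lambda\langle G_k^{-1}f_i,\psi(\theta_k)\rangle-\beta_{k,i}\in[\ell_{k,i}-2\beta_{k,i},\ \ell_{k,i}].$$
Using $\tilde q_k\le2q_k$ and (3),
$$\sum_j\tilde q_{k,j}\beta_{k,j}^2\le4\tau^2,\qquad\mathbb E_k\sum_j\tilde q_{k,j}(f_j^\top G_k^{-1}f_{i_k})^2\le2\,\mathbb E_k|f_{i_k}|^2_{G_k^{-1}}\le4d.$$
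So each episode contributes bias at most $4\tau$ and second moment at most $16d$ to (4). Playing $q_k$ instead of $\tilde q_k$ adds at most $\gamma$ per episode. The expected $\ell$-regret against $\Pi_0$ is thus at most
$$\frac{d\ln(5/\tau)}\eta+20d\eta K+4\tau K\le9d\sqrt{K\ln(5/\tau)}+4\tau K.$$
Proposition 3.2 adds $3\tau K$, and condition 1 adds $2\tau K$. ∎

## B Proof of Theorem 4.3(b) in Section 4

Let $b$ be the power of two in $[L,2L)$. Put $\kappa=1$ if the side condition holds, and $\kappa=b$ otherwise. Let $\bar N$ be the least power of two with $\bar N\ge1+\kappa^{1/3}N$.

Extend each path constantly until its length is a power of two, and put $z_h=0$ on the added steps. Lemma 5.1 is unaffected. We keep writing $H$ for the length, so that $\kappa H\mathcal B^2\le2\bar N^3$. Let $\mathcal L=\mathbb R^{pH}$.

**The event.** Split the episode into consecutive blocks of $b$ steps. Let $E$ be the event that $\sum|z_h|^2\le C_1b$ on every block. Take $M=CC_1(H+b)$ and $\tau=\varepsilon/(18M)$. For a large constant $C_1$, Lemma 5.3 and a union bound give (2).

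**The information bound.** Expand each of the $p$ entries of a path in the orthonormal Haar basis. For $l\in\mathbb Z$, let level $l$ consist of the wavelets with support length $H2^{-l}/\bar N$. It has at most $D_l=p\bar N2^l$ coordinates. Give them the weight
$$\omega_j=2^{1+l_+/8},\qquad l_+=\max(l,0).$$
Give the $p$ constant coordinates weight $2$. We claim that on $E$,
$$V\preceq\Lambda:=2C_1\kappa\operatorname{diag}(\omega_j^2).$$

If the side condition fails, this follows from $|z_h|^2\le C_1b$. Otherwise, split $\theta=\theta^c+\theta^f$, where $\theta^c$ consists of the block averages. On $E$,
$$\langle\theta,V\theta\rangle\le2C_1|\theta^c|^2+2C_1b|\theta^f|^2.$$
The part $\theta^f$ is the projection onto the wavelets of support length at most $b$. For these, the side condition gives $2^l\ge H/(\bar Nb)\ge b^4/64$, so $\omega_j^2\ge b$. This proves the claim.

**The cover.** A Haar coefficient on an interval $I$ is at most $\sqrt{|I|}$ times the variation on $I$. Thus the coefficients of an admissible path on level $l$ have $\ell_1$ norm at most $\sqrt p\,\mathcal B\,(H2^{-l}/\bar N)^{1/2}$. Put $v_j=\omega_ja_j$, where $a=\Lambda^{1/2}\theta$. Then
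$$\sum_{j\in\text{level }l}|v_j|\le R_l:=C\bar N\,2^{-l/2+l_+/4}.$$

Round each $v_j$ toward zero to an integer $k_j$, and set $g_j=k_j/\omega_j$. Since $(v_j-k_j)^2\le\min(1,|v_j|)$, we may take
$$r^2=p+\sum_{l\le0}D_l+\sum_{l>0}R_l\le C\bar N.$$

We now count the possible $g$. For any $s>0$, the number of integer vectors in $\mathbb R^D$ with $\ell_1$ norm at most $R'$ is at most
$$e^{sR'}\Big(\sum_{k\in\mathbb Z}e^{-s|k|}\Big)^D=e^{sR'}\Big(1+\frac2{e^s-1}\Big)^D.$$

- For $l>0$, take $e^s=1+4^l$. The logarithm of the count is at most $C\bar N(l2^{-l/4}+2^{-l})$.
- For $l\le0$, take $s=2^l$. The logarithm is at most $C\bar N(2^{l/2}+(1+|l|)2^l)$.

Both series converge. The $p$ constant coordinates have $|v_j|\le C\sqrt{\kappa H}$. Hence
$$|\mathcal G|\le e^{C\bar N}(\kappa H)^{p/2}.$$

**The dimension.** We count multi-indices by their weights, as in sparse polynomial approximation [19]. Since $\sum_j\omega_j^{-9}\le C\bar N$,
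$$\#\{\alpha:\omega^\alpha\le\Omega\}\le\Omega^9\sum_\alpha\omega^{-9\alpha}=\Omega^9\prod_j(1-\omega_j^{-9})^{-1}\le\Omega^9e^{C\bar N}.$$
Lemma 5.2 now gives $d\le e^{C(\bar N+L)}$. By Lemma 5.4, $\mathcal R(K)\le\varepsilon K$ once $K\ge(18Md/\varepsilon)^2\ln(5/\tau)$. This threshold is at most $e^{C(\kappa^{1/3}N+L)}$. ∎

## C Proofs of Theorem 4.4 and Corollary 4.5 in Section 4

We use paths of the form
$$A_h=\operatorname{diag}(a_h,A'),\qquad B_h=b_he_1e_1^\top,$$
with $a_h\in[0,1/2]$, $\|A'\|\le1/2$, and $a_h=1/4$ for $h>H/2$. We call $(a_{1:H},A')$ the *tag*. A comparator will read the tag and look up the signs of $b_h$, while the learner must pay to discover them. The unknown-sign construction follows [4, 5].

**Step 1: tags.** Fix a small absolute constant $\beta>0$. We construct a nonempty set $\mathcal T$ of at least $cH^{(n-1)^2/2}e^{cN}$ tags, each of variation at most $\mathcal B/2$. Under zero input, the tag will be decodable from the first half of the episode with error probability at most $\beta$.

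Consider $t$ consecutive steps on which one diagonal block of $A_h$ is constant. The least-squares error for that block is $(\sum w_hx_h^\top)(\sum x_hx_h^\top)^{-1}$. The first factor has second moment $O(t)$. Expanding $x_{h+1}x_{h+1}^\top$ and applying Chebyshev's inequality gives $\sum x_hx_h^\top\succeq tI/2$ with probability $1-O(1/t)$. So for all large $t$, the error is below $C_2/\sqrt t$ with probability at least $1-\beta/16$, uniformly over tags.

Choose $A'$ from a $(C/\sqrt H)$-separated subset of $\{\|A'\|\le1/2\}$ of size at least $cH^{(n-1)^2/2}$. It can then be decoded with error probability at most $\beta/16$. For $n=1$ this block is absent.

Let $N_0=\lfloor c_0N\rfloor$, for a small constant $c_0$. If $N_0=0$, set $a_h\equiv1/4$. Otherwise take $N_0$ consecutive blocks of length $t=\lfloor H/(2N_0)\rfloor$ in the first half. Since $N\le H$, we have $t\ge H/(4N_0)\ge1/(4c_0)$. On block $j$, set
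$$a_h=\tfrac14+C_2s_j/\sqrt t,\qquad s_j\in\{\pm1\},$$
and set $a_h=1/4$ elsewhere. For small $c_0$, we have $a_h\in[0,1/2]$, and the variation is at most $4C_2c_0^{3/2}\mathcal B\le\mathcal B/2$.

By the Gilbert–Varshamov bound, there are at least $e^{N_0/8}$ words $s$ with pairwise Hamming distances above $N_0/4$. Each bit is misread with probability at most $\beta/16$. By Markov's inequality, nearest-word decoding fails with probability at most $\beta/2$. This gives $\mathcal T$.

**Step 2: signs.** Assign $T_0=\min(K,|\mathcal T|)$ tags cyclically to the episodes. Split the episode into $S=\max\{1,\lfloor(H\mathcal B^4)^{1/5}\rfloor\}$ segments of length at most $2H/S$.

A *cell* is a pair of a tag and a segment. Over all episodes, a cell contains at most $W=4KH/(T_0S)$ steps. Give each cell an independent uniform sign $\sigma$, and on it set
$$b_h=\sigma\delta,\qquad\delta=c_1W^{-1/4},\qquad c_1\le1/4.$$
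The variation of $b_h$ is at most $2\delta(S-1)\le2c_1\mathcal B\le\mathcal B/2$. So the paths are admissible.

From now on, $x_h,u_h$ denote first coordinates. The other inputs only add cost, and the other states are uncontrolled. Let $P_{H+1}=0$ and $P_h=1+a_h^2P_{h+1}\in[1,4/3]$. Telescoping $P_hx_h^2$ shows that an episode's expected cost exceeds that of zero input by
$$\sum_h\mathbb E\big[(1+P_{h+1}\delta^2)u_h^2+2P_{h+1}a_hb_hx_hu_h\big].\tag{5}$$

**Step 3: the comparator.** For fixed signs, consider the controller that plays zero in the first half, decodes the tag, and looks up the corresponding values $\hat b_h$. It plays $u_h=-\hat b_hx_h/8$ for $H/2<h<H$, and $u_H=0$.

On these steps, the integrand in (5) is at most $-\delta^2x_h^2/32$ if decoding succeeds, and at most $\delta^2x_h^2/8$ otherwise. Also $\mathbb Ex_h^2\ge1$, and $\mathbb Ex_h^4$ is bounded by an absolute constant. For small $\beta$, Cauchy–Schwarz bounds each expectation by $-\delta^2/64$. So this controller saves at least $KH\delta^2/256$ relative to zero input.

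**Step 4: the learner.** Expectations now include the signs. We may assume that the learner's expected cost is finite.

Fix a cell, and let $U$ be the expected sum of $u^2$ over its steps. At a step $t$ of the cell, let $\hat\sigma_t$ be the conditional mean of its sign, given all other signs and the entire history through $u_t$. Compare the law of the history with its law when $b_h=0$ on this cell. The chain rule bounds the conditional mutual information between the sign and the history by $\delta^2U/2$. Pinsker's inequality then gives
$$\mathbb E\hat\sigma_t^2\le\delta^2U.$$

In (5) we may replace the sign by $\hat\sigma_t$. Since $2P_{h+1}a_h\le4/3$, step $t$ contributes at least
$$\tfrac12\mathbb Eu_t^2-\delta^2\,\mathbb E[\hat\sigma_t^2x_t^2].$$
Write $x_t=x_t^0+v_t$, where $x^0$ is the state under zero input and the same noise. Then $\mathbb E(x_t^0)^4\le C$, and $\sum v_t^2\le4\delta^2\sum u_t^2$ in each episode. Since $|\hat\sigma_t|\le1$, Cauchy–Schwarz gives
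$$\mathbb E[\hat\sigma_t^2x_t^2]\le C\delta\sqrt U+2\mathbb Ev_t^2.$$
The learner's total excess over zero input is therefore at least
$$\sum_{\text{cells}}\Big[(\tfrac12-8\delta^4)U-CW\delta^3\sqrt U\Big]\ge-CT_0SW^2\delta^6=-4Cc_1^4KH\delta^2.$$

For small $c_1$, Steps 3 and 4 show that the regret, averaged over the signs, is at least
$$\frac{KH\delta^2}{512}=\frac{c_1^2}{1024}\sqrt{HS}\,\sqrt{KT_0}.$$
Some choice of signs does at least as badly as this average. Since $\sqrt{HS}\ge c(\sqrt H+\mathcal B^{2/5}H^{3/5})$, Theorem 4.4 follows. ∎

**Proof of Corollary 4.5.** The upper bound is Theorem 4.3(b). The side condition implies $\mathcal B\le H$, so Theorem 4.4 applies. For large $H$, it shows that minimax regret at most $\varepsilon K$ forces $K\ge cHe^{cN}/\varepsilon^2$. Taking logarithms gives the lower bound. ∎

## D Proof of Theorem 4.6 in Section 4

We use Theorem 1 of [20]. It concerns $K$ convex losses with values in $[0,1]$, fixed in advance on a convex body in $\mathbb R^d$. Each loss is observed at the played point with conditionally centered subgaussian noise. Given a membership oracle, a polynomial-time algorithm has regret at most $d^{3.5}\sqrt K\operatorname{polylog}(K,d)$ with probability $1-1/K$.

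Set $\tau=K^{-2}$. Constants may now depend on $S$.

**Step 1: polynomial approximation.** Let $\mathcal L$ be the $pS$-dimensional space of paths that are constant on the segments. Take $Z^2=CH\ln(HK)$, $E=\{\sum|z_h|^2\le Z^2\}$, $\Lambda=Z^2I$ and $M=CZ^2$.

Apply the proof of Lemma 5.2 with $\mathcal G=\{0\}$, $\omega_j=2$ and accuracy $\tau/(2M)$. The retained coordinates of $\psi$ are monomials. So on admissible paths, every $J(\pi,\cdot)$ is within $\tau$ of a polynomial of degree at most $D=CH^2\ln(HK)$.

**Step 2: a finite model.** Let $X=C\ln(HK)$ and $\delta=(HK)^{-C}$. Write $[x]$ for $x$ rounded to $\delta\mathbb Z^n$. A *lattice controller* sees only $\bar x_h=[x_h]$ and plays $\bar u_h\in\delta\mathbb Z^m$ with
$$|\bar u_h|\le\Upsilon(1+|\bar x_h|-\delta\sqrt n).$$
It switches permanently to zero input if $|\bar x_h|>X$. Such a controller is admissible.

Let $\varphi$ be the standard Gaussian density. Define $\hat J(\bar\pi,\theta)$ as the sum, over lattice trajectories with all $|\bar x_h|\le X$, of
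$$\rho\{[x_1]=\bar x_1\}\ \prod_h\bar\pi(\bar u_h\mid\text{past})\ \prod_h\delta^n\varphi(\bar x_{h+1}-\Theta_h\bar z_h)\ \mathsf c(\bar z).\tag{6}$$

Given an admissible $\pi$, define a lattice controller $\bar\pi$ as follows. It draws $x_h'$ uniformly from the rounding cell of $\bar x_h$, using the conditional law of $\rho$ when $h=1$. It feeds $x'_h$ to $\pi$, and moves the output $u_h'$ to a nearest allowed lattice point. Then $|z_h'-\bar z_h|\le C\delta$.

As an integral over $(x',u')$, the quantity $\hat J(\bar\pi,\theta)$ differs from $J(\pi,\theta)$ in three ways.

- The density $\varphi(x'-\Theta_hz'_h)$ is replaced by $\varphi([x']-\Theta_h\bar z_h)$. These differ by at most $C\delta$ in $L^1(dx')$, so the trajectory measures differ by at most $(1+C\delta)^H-1$ in variation norm.
- On retained trajectories, the cost is at most $CHX^2$ and changes by at most $CHX\delta$.
- Trajectories leaving the ball are discarded. By Lemma 5.3, they contribute at most $\tau/2$ to $J$.

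With suitable constants, $|\hat J(\bar\pi,\theta)-J(\pi,\theta)|\le\tau$ for all admissible $\theta$. If $\pi$ is itself a lattice controller, then $\bar\pi=\pi$, so this bound also compares its true and model costs.

The same estimates give a polynomial-size grid $\mathcal H$ of admissible paths such that every admissible $\theta$ has a $\theta'\in\mathcal H$ with $\sup_\pi|J(\pi,\theta)-J(\pi,\theta')|\le\tau$.

**Step 3: a linear program.** Let a *node* record $h$, $\bar x_1$, $\bar x_h$ and, for each segment, the Gram matrix of the vectors $(\bar z_i,\bar x_{i+1})$ with $i<h$ in that segment. The matrix entries lie in $\delta^2\mathbb Z$ and are at most $CHX^2$ in size. So there are $\operatorname{poly}(H,K)$ nodes. Apart from the action probabilities, (6) depends only on $\theta$ and the final node.

We use the sequence form [21], merged over nodes. Let $\nu(s,\bar u)$ be the sum, over histories reaching $s$, of the product of action probabilities up to and including $\bar u$. Then $\nu\ge0$ and
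$$\sum_{\bar u}\nu(s,\bar u)=\begin{cases}1,&s\text{ initial},\\ \sum_{(s',\bar u')\to s}\nu(s',\bar u'),&s\text{ at a step }2,\dots,H.\end{cases}$$
Conversely, induction on $h$ shows that every solution is realized by playing $\bar u$ at $s$ with probability proportional to $\nu(s,\bar u)$.

The model cost $\hat J(\nu,\theta)$ is linear in $\nu$. The entries of $\nu$ are at most $e^{\operatorname{poly}(H,\ln K)}$. We may therefore round the coefficients of $\hat J$ to polynomially many bits, with additional error at most $\tau$.

**Step 4: the bandit problem.** Let $\mathcal Y$ be the space of polynomials of degree at most $D$, restricted to $\mathcal H$. Its dimension is at most $(D+1)^{pS}$. Define
$$\mathcal F=\Big\{v\in\mathcal Y:\ \max_{\theta\in\mathcal H}|v(\theta)-\hat J(\nu,\theta)|\le4\tau\text{ for some feasible }\nu\Big\}.$$
Every $\hat J(\nu,\cdot)$ is within $3\tau$ of $\mathcal Y$. So $\mathcal F$ is a convex body in $\mathcal Y$ that contains a sup-norm ball of radius $\tau$ and lies in one of radius $CH$. Linear programming finds such an inner ball, decides membership, and returns a corresponding $\nu$.

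By Steps 1–3, each $v\in\mathcal F$ yields a controller whose cost on $\mathcal H$ is $v+O(\tau)$. Conversely, the cost of each admissible controller is within $O(\tau)$ of some $v\in\mathcal F$.

Run the algorithm of [20] on $\mathcal F$. When it selects $v_k$, execute the corresponding controller and report a coin with mean $(1+\min\{\mathsf c_k/M,1\})/3$. Given the past and $v_k$, the coin's mean is within $O(\tau)$ of $\ell_k(v_k)$, where
$$\ell_k(v)=\tfrac13\big(1+v(\theta_k')/M\big)\in[0,1]$$
is affine in $v$.

This run can be coupled with one whose coins have mean exactly $\ell_k(v_k)$, so that the two differ with probability $O(K\tau)$. Hence
$$\mathcal R(K)\le CM\big((D+1)^{3.5pS}\sqrt K\operatorname{polylog}(HK)+K^2\tau\big)\le\operatorname{poly}(H,\ln K)\sqrt K.$$

Assumption 2.3 was used only through the input bound and Lemma 5.3. For fixed $H$, the proof of Theorem 4.1 supplies both under Assumption 2.2 alone. This proves the last claim. ∎
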